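\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Dg}{\mathscr{D}_\gamma}
\newcommand{\Ut}{\mathscr{U}_\tau}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}

\title{Long-Run Risk of a Markov Chain on an Arbitrary State Space:\\ Matching Lower and Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
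We determine how many transitions are needed to estimate the long-run exponential cost and the asymptotic variance of a mixing Markov chain with bounded costs, when the state space may be arbitrarily large. Suppose the chain satisfies Doeblin's condition with constant $1-\gamma$, and let $\theta>0$ be the risk parameter. If $\theta>\ln(1/\gamma)$, no number of samples suffices for the exponential cost. If $\theta<\ln(1/\gamma)$, its sample complexity is $\epsilon^{-q}$ up to logarithmic factors, where $q=q(\gamma,\theta)$ solves an explicit equation involving a $2\times2$ matrix. The exponent $q$ always exceeds $2$, so the usual Monte Carlo rate is lost at every positive level of risk sensitivity. For the asymptotic variance of a chain with mixing time $\tau$, the sample complexity is $\Theta(\tau^3\epsilon^{-2}\ln(\tau/\epsilon))$, logarithm included. The lower bounds allow the learner to see the states and to reset the chain adaptively. The upper bounds use only the costs along one trajectory.
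\end{abstract}

\section{Introduction}
Queues, networks and portfolios run indefinitely, and a policy for such a system is usually judged by its average cost. The average does not describe how far the accumulated cost can drift from its trend. Risk-sensitive reinforcement learning (RL) therefore replaces or constrains it with a long-run risk measure \cite{HM72,PF22}.

Two such measures are standard. With $D_k$ denoting the total cost of the first $k$ steps, they are
\begin{equation}\label{e:defs}
\eta_\theta=\limsup_{k\to\infty}\frac{1}{\theta k}\ln\E e^{\theta D_k}
\qquad\text{and}\qquad
\sigma^2=\lim_{k\to\infty}\frac{\Var(D_k)}{k}.
\end{equation}
The \emph{exponential cost} $\eta_\theta$ is the classical objective of risk-sensitive control. It is also the effective bandwidth of a traffic source, and $\theta\eta_\theta$ is the scaled cumulant generating function of large deviations theory. The \emph{asymptotic variance} $\sigma^2$ appears in variance-constrained RL and sets the error bars of Markov chain Monte Carlo.

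Estimators of $\eta_\theta$ have been studied for three decades, in networking \cite{DLORT95,DM05}, statistical physics \cite{RAT15} and RL \cite{BBB08}. These works establish limit theorems or regions of convergence. To our knowledge, no minimax rate that is free of the state space was known. Recent sharp results for entropic risk concern tabular problems with a finite horizon or a discount \cite{EV26,BMT26}. For $\sigma^2$, Agrawal, Prashanth and Maguluri \cite{APM24} obtain mean squared error $O(1/n)$ with constants that depend on the state space. They leave exact estimation on large state spaces as an open problem.

This paper finds the state-space-free sample complexity of both quantities. Table~\ref{tab} collects the bounds, and our contributions are as follows.

\begin{table}[t]
\centering
\caption{Sample complexity for accuracy $\epsilon$ at constant confidence. The class $\Dg$ consists of the chains with Doeblin constant $1-\gamma$, and $\Ut$ of those with mixing time at most $\tau$. We write $r=\ln(1/\gamma)$, and $q>2$ is defined in \eqref{e:q}. Rows two to four show only the dependence on $\epsilon$, up to logarithms.}\label{tab}
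\medskip
\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Bound type}&\textbf{Risk measure}&\textbf{Class}&\textbf{Sample complexity}&\textbf{Reference}\\\hline
Lower&$\eta_\theta$, $\theta>r$&$\Dg$&$\infty$&Theorem~\ref{t:imp}\\
Lower&$\eta_\theta$, $\theta<r$&$\Dg$&$\widetilde\Omega(\epsilon^{-q})$&Theorem~\ref{t:lb}\\
Upper&$\eta_\theta$, $\theta<r$&$\Dg$&$\widetilde O(\epsilon^{-q})$&Theorem~\ref{t:ub}\\
Both&$\eta_\theta$, $\theta\tau\le1/4$&$\Ut$&$\epsilon^{-2-\Theta(\theta^2\tau^2)}$&Theorem~\ref{t:mix}\\
Both&$\sigma^2$&$\Ut$&$\Theta(\tau^3\epsilon^{-2}\ln(\tau/\epsilon))$&Theorems~\ref{t:varlb}, \ref{t:varub}\\\hline
\end{tabular}
\end{table}

\begin{enumerate}
\item \textbf{Lower bound}: Estimating $\eta_\theta$ takes $\widetilde\Omega(\epsilon^{-q})$ transitions with $q>2$, and becomes impossible beyond a sharp threshold in $\theta$. In the hard instance, one long stretch without regeneration imitates a sequence of short ones.
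\item \textbf{Upper bound}: An estimator based on truncated trajectories attains the same exponent throughout the range $\theta<r$. It estimates a generating function at complex risk parameters and locates its pole by convex programming. The exponents agree because two-state chains are extremal for the relevant moment inequality.
\item \textbf{General mixing}: If only the mixing time $\tau$ is bounded and $\theta\tau\le1/4$, the exponent is $2+\Theta(\theta^2\tau^2)$.
\item \textbf{Asymptotic variance}: We find the sample complexity up to an absolute constant. Exact estimation is possible on every state space, but the $O(1/n)$ rate of \cite{APM24} cannot hold uniformly over state spaces.
\end{enumerate}

The closest work in method is that of Thoppe, Prashanth and Bhat \cite{TPB23}. They estimate risk measures of a \emph{discounted} cost in the reset model of \cite{MMR23}, and obtain sample complexity $\widetilde\Theta(\epsilon^{-2})$. Their upper bounds cut the path into episodes of logarithmic length. Their first lower bound uses a two-state chain in which a rarely seen state carries an exponentially large cost, which outweighs the discount. We build on both ideas. Our problem has no discount, but the probability $\gamma^k$ that the chain keeps its memory for $k$ steps acts as one. Our costs are bounded, but the exponential criterion creates the large weight by itself. The new difficulty is that the learner cannot see when the memory is lost.

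Several other ingredients have precedents. The description of $\eta_\theta$ through regeneration cycles is from \cite{NN87}. Le\'on and Perron \cite{LP04} showed that two-state chains are extremal for Hoeffding bounds with a given mean. Complex interpolation was paired with linear programming in population recovery \cite{MS13,PSW17}. Hu and Wager \cite{HW23} found a mixing-dependent minimax exponent for off-policy evaluation under partial observation. Hiding a small model behind random labels is common in RL lower bounds \cite{FKSX22}. Finally, our variance estimator is a version of the flat-top estimator \cite{PR95}, and the rate $(\ln n)/n$ is familiar for time series with analytic spectral densities \cite{E98}. What is new for $\sigma^2$ is the matching lower bound for fully observed chains with resets.

Section~\ref{s:pb} sets up the problem and defines $q$. Sections~\ref{s:lb} and~\ref{s:ub} state the lower and upper bounds, Section~\ref{s:pf} proves them, and Section~\ref{s:con} concludes.

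\section{Problem Formulation and Preliminaries}\label{s:pb}
\textbf{Notations}: A Markov cost process (MCP) $M=(\mathcal S,P,\nu,f)$ consists of a measurable state space, a transition kernel, an initial law and a cost $f:\mathcal S\to[0,1]$. Its path is $X_1,X_2,\dots$, and $D_k=\sum_{t=1}^kf(X_t)$. A subscript on $\E$ gives the value or the law of $X_1$. We take $\theta>0$; the risk-seeking case follows on replacing $f$ by $1-f$. For $\gamma\in(0,1)$, put
\[
r=\ln(1/\gamma),\qquad H=1/(1-\gamma),\qquad \beta=\gamma e^\theta,\qquad w=e^{\theta f}.
\]
The letters $c,C$ denote positive constants that may change from line to line.

\textbf{Setup}: We consider two classes of MCPs, neither of which restricts $\mathcal S$. The class $\Dg$ contains those satisfying Doeblin's condition
\begin{equation}\label{e:doeblin}
P(x,\cdot)=(1-\gamma)\mu+\gamma Q(x,\cdot)
\end{equation}
for some probability measure $\mu$ and Markov kernel $Q$. A draw from $\mu$ is called a \emph{regeneration}. Regenerations are not observed, and $\mu,Q$ are unknown. We write $\E^Q$ for expectation along a path with kernel $Q$. For an integer $\tau\ge1$, the class $\Ut$ contains the MCPs with $\sup_{x,y}\|P^\tau(x,\cdot)-P^\tau(y,\cdot)\|_{\rm TV}\le1/2$. Note that $\Dg\subseteq\Ut$ whenever $\gamma^\tau\le1/2$.

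\begin{definition}[Estimation algorithm \cite{MMR23,TPB23}]
An algorithm with budget $n$ observes $n$ states and their costs, and then outputs a number. The first state is drawn from $\nu$. Before each later observation it chooses, using all it has seen, either to continue under $P$ or to \emph{reset} to a fresh draw from $\nu$.
\end{definition}

\begin{definition}[Sample complexity]
For a risk measure $\eta$ and a class $\mathscr C$, let $N(\eta,\mathscr C)$ be the least $n$ with the following property. For every $\mathcal S$, some algorithm with budget $n$ is $\epsilon$-accurate with probability at least $1-\delta$ on all MCPs in $\mathscr C$ with state space $\mathcal S$. Throughout, $\delta\le1/16$.
\end{definition}

The answer for $\eta_\theta$ is expressed through the \emph{two-state chain with parameter $p$}. It has states $\{0,1\}$, cost $f(x)=x$, $\nu=\mu=\mathrm{Bernoulli}(p)$, and $Q$ equal to the identity. For $t\ge0$, let $\lambda_p(t)$ be the largest eigenvalue of $\mathrm{diag}(1,e^t)P$. It is the larger root of
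\begin{equation}\label{e:chi}
\chi_{p,t}(z)=(z-1)(z-\gamma e^t)-(1-\gamma)p(e^t-1)z,
\end{equation}
so $\lambda_p(t)\ge\max\{1,\gamma e^t\}$.

\begin{definition}[Critical exponent]
For $0<\theta<r$, the number $q=q(\gamma,\theta)$ is the solution in $[1,\infty)$ of
\begin{equation}\label{e:q}
\max_{p\in[0,1]}\ \frac{\lambda_p(q\theta)}{\lambda_p(\theta)^q}=\gamma^{2-q}.
\end{equation}
\end{definition}

\begin{lemma}\label{l:q}
Equation \eqref{e:q} has a unique solution. It satisfies $q>2$ and
\[
\frac r{r-\theta}\le q\le1+\frac r{r-\theta}.
\]
For fixed $\gamma$ and $\theta\to0$, we have $q=2+\frac{1+\gamma}{4(1-\gamma)r}\theta^2+O(\theta^3)$. For $\gamma\ge1/2$, we have $q\ge2+c\,\theta^2/r^2$ with an absolute constant $c$.
\end{lemma}
\begin{proof}Deferred to Section~\ref{p:q}.\end{proof}

\textbf{Research Goals}: Determine $N(\eta_\theta,\cdot)$ and $N(\sigma^2,\cdot)$ on these classes, and decide in particular whether $O(\epsilon^{-2})$ samples suffice.

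\section{Lower Bounds: Long-Run Risk}\label{s:lb}
We treat the exponential cost in Section~\ref{s:lbexp} and the variance in Section~\ref{s:lbvar}.

\subsection{Exponential Cost}\label{s:lbexp}
When the exponential weight grows faster than the chain forgets, the rare-state argument of \cite{TPB23} rules out estimation altogether.

\begin{theorem}[\textbf{Impossibility}]\label{t:imp}
If $\theta>r$ and $\epsilon<(1-r/\theta)/2$, then $N(\eta_\theta,\Dg)=\infty$.
\end{theorem}
\begin{proof}Deferred to Section~\ref{p:imp}.\end{proof}

Below the threshold, we replace the rare state by a family of rare paths.

\begin{theorem}[\textbf{Minimax lower bound}]\label{t:lb}
Let $0<\theta<r$. There is a $c=c(\gamma,\theta)>0$ such that, for all $\epsilon\le c$,
\[
N(\eta_\theta,\Dg)\ge\frac{c\,\ln(1/\delta)}{\epsilon^{q}\,\ln^{q+3}(1/\epsilon)}.
\]
\end{theorem}
\begin{proof}Deferred to Section~\ref{p:lb}.\end{proof}

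\begin{remark}
The hard instances have costs in $\{0,1\}$, and the cost function may be disclosed to the algorithm. Their number of states is polynomial in $1/\epsilon$ and $1/\delta$.
\end{remark}

\begin{remark}
Multiplying the costs by $\theta/r$ reduces estimation at any $\theta<r$ to estimation at $\theta=r$. Since $q\to\infty$ as $\theta\uparrow r$, the sample complexity at the threshold grows faster than every power of $1/\epsilon$.
\end{remark}

\subsection{Asymptotic Variance}\label{s:lbvar}
\begin{theorem}[\textbf{Lower bound for the variance}]\label{t:varlb}
There is an absolute constant $c>0$ such that, for $\gamma\ge1/2$ and $\epsilon\le cH$,
\[
N(\sigma^2,\Dg)\ge c\,\frac{H^3}{\epsilon^2}\ln\frac H\epsilon\,\ln\frac1\delta .
\]
\end{theorem}
\begin{proof}Deferred to Section~\ref{p:varlb}.\end{proof}

\begin{remark}
For $\gamma=2^{-1/\tau}$ we have $\Dg\subseteq\Ut$ and $H\ge\tau$. The bound therefore holds for $\Ut$ with $\tau$ in place of $H$.
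\end{remark}

\section{Upper Bounds for Long-Run Risk}\label{s:ub}
The three estimators below cut the observations into $m$ consecutive episodes. We write $x_i$ for the first state of episode $i$, and $D_{i,k}$ for the total of its first $k$ costs. Resets between episodes are allowed but not needed. Each estimator succeeds with probability at least $7/8$ from any starting state. Confidence $1-\delta$ is then obtained from the median of $O(\ln(1/\delta))$ consecutive runs.

\subsection{Upper Bound: Exponential Cost}
Let $0<\theta<r$ and $\kappa=(1-\gamma)/\gamma$. The episode length $T$ is the least integer with $\beta^{T\min\{1,\,q/2-1\}}\le1/m$, so it is of order $\ln m$. The candidates for $e^{\theta\eta_\theta}$ are the grid points $z=e^{\theta j/m}$, $0\le j\le m$. For each candidate, define a function of a complex variable $s$:
\begin{equation}\label{e:Ghat}
\hat G_z(s)=\frac1m\sum_{i=1}^m\sum_{k=1}^T\gamma^{1-k}\,(\gamma/z)^{ks}\,e^{s\theta D_{i,k}}.
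\end{equation}
The untruncated population version of $\hat G_z$ has a pole at $s=1$ exactly when $z=e^{\theta\eta_\theta}$. We look for this pole using only the line $\re s=q/2$, where the sampling noise is small. Let
\[
\|g\|^2=\int_{\mathbb R}|g(q/2+it)|^2e^{-t^2}dt,\qquad
\mathcal E=\Big\{s\mapsto\sum_{j=0}^{\lceil2rTm\rceil}a_je^{-sj/m}:\ a_j\ge0,\ \sum_ja_j\le T\Big\},
\]
and $\Delta=T^3/\sqrt m$. Call $z$ \emph{admissible} if there exist $a,b\in\mathcal E$ with
\begin{equation}\label{e:adm}
\|(1-\kappa a)\hat G_z-b\|\le\Delta,\qquad \kappa a(1)\ge1-\Delta,\qquad b(1)\ge\gamma^2 .
\end{equation}
This is a convex feasibility problem in $O(mT)$ variables, with one quadratic constraint. The estimate is $\theta^{-1}\ln\hat z$, where $\hat z$ is the largest admissible candidate, or $1$ if there is none.

\begin{theorem}[\textbf{Matching upper bound}]\label{t:ub}
Let $0<\theta<r$. There is a $C=C(\gamma,\theta)$ such that, for $\epsilon\le1/2$, this estimator gives
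\[
N(\eta_\theta,\Dg)\le C\,\epsilon^{-q}\ln^{5q+1}(1/\epsilon)\,\ln(1/\delta).
\]
\end{theorem}
\begin{proof}Deferred to Section~\ref{p:ub}.\end{proof}

The exponent $q$ is specific to the reset model. The next statement is a standard property of particle methods \cite{DM04}, and we prove it for completeness.

\begin{proposition}\label{t:branch}
Let $0<\theta<r$ and $\epsilon\le1/2$. An algorithm that may resume from any state it has seen can estimate $\eta_\theta$ on $\Dg$ with $C(\gamma,\theta)\,\epsilon^{-2}\ln^2(1/\epsilon)\ln(1/\delta)$ transitions.
\end{proposition}
\begin{proof}Deferred to Section~\ref{p:branch}.\end{proof}

\begin{remark}
By Theorems~\ref{t:lb} and~\ref{t:ub}, adaptive resets improve on a single trajectory by at most logarithmic factors. By Proposition~\ref{t:branch}, saving and restoring states improves on both by a power of $1/\epsilon$.
\end{remark}

\subsection{Upper Bound: General Mixing}
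On $\Ut$ we use episodes of length $T+1$ and the ratio estimator
\begin{equation}\label{e:ratio}
\hat\eta=\frac1\theta\ln\frac{\sum_ie^{\theta D_{i,T+1}}}{\sum_ie^{\theta D_{i,T}}}.
\end{equation}

\begin{theorem}\label{t:mix}
There are absolute constants $c,C>0$ such that, for $\theta\tau\le1/4$ and $\epsilon\le1/2$,
\[
N(\eta_\theta,\Ut)\le C\tau\,\epsilon^{-2-C\theta^2\tau^2}\ln(1/\epsilon)\ln(1/\delta).
\]
Conversely, for fixed $\theta,\tau$ with $\theta\tau\le1/4$ and all small enough $\epsilon$, we have $N(\eta_\theta,\Ut)\ge\epsilon^{-2-c\theta^2\tau^2}$.
\end{theorem}
\begin{proof}Deferred to Section~\ref{p:mix}.\end{proof}

\subsection{Upper Bound: Asymptotic Variance}
Split each episode into six blocks of length $T$, with total costs $S_1,\dots,S_6$. The estimate is the average over episodes of
\begin{equation}\label{e:varest}
V=\frac{(S_2+S_3-S_5-S_6)^2-(S_2-S_5)^2}{2T}.
\end{equation}

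\begin{theorem}\label{t:varub}
There is an absolute constant $C$ such that, for $\epsilon\le\tau/2$,
\[
N(\sigma^2,\Ut)\le C\,\frac{\tau^3}{\epsilon^2}\ln\frac\tau\epsilon\,\ln\frac1\delta.
\]
\end{theorem}
\begin{proof}Deferred to Section~\ref{p:varub}.\end{proof}

\begin{remark}
Since $\Dg\subseteq\mathscr U_{\lceil H\rceil}$, this matches Theorem~\ref{t:varlb} on both classes, in the mixing parameter, the accuracy and the confidence.
\end{remark}

\section{Proofs}\label{s:pf}
In Sections~\ref{p:lb}, \ref{p:ub} and~\ref{p:branch}, constants may depend on $(\gamma,\theta)$. Elsewhere $c$ and $C$ are absolute.

\subsection{Proof of Lemma~\ref{l:q}}\label{p:q}
Let $\Lambda_p=\ln\lambda_p$. For $p\in(0,1)$, we have $\Lambda_p(t)=\lim_kk^{-1}\ln\E e^{tD_k}$. Hence $\Lambda_p$ is convex, nondecreasing and $1$-Lipschitz, with $\Lambda_p(0)=0$. By continuity this also holds for $p\in\{0,1\}$. It follows that
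\[
\Gamma(u)=\max_p\,[\Lambda_p(u\theta)-u\Lambda_p(\theta)]
\]
is nondecreasing and $\theta$-Lipschitz on $[1,\infty)$, with $\Gamma(1)=0$. Equation \eqref{e:q} reads $\Gamma(q)=(q-2)r$. As $\theta<r$, it has a unique solution, and $q\ge2$.

The inequality $\Gamma(q)\le(q-1)\theta$ gives the upper bound on $q$. Taking $p=0$ gives $\Gamma(q)\ge q\theta-r$, and hence the lower bound.

For $p=1/2$, solving \eqref{e:chi} gives $\Lambda_{1/2}(t)=(t-r)/2+v$, where $v>0$ satisfies $\cosh v=\cosh(r/2)\cosh(t/2)$. Thus $v\le(r+t)/2$, and
\[
\Lambda_{1/2}''(t)=\frac{\sinh^2(r/2)\cosh v}{4\sinh^3v}>0 .
\]
This is at least $c/r$ when $r\le\ln2$ and $t\le2r$. Since $(q-2)r\ge\Gamma(2)\ge\theta^2\min_{[0,2\theta]}\Lambda_{1/2}''$, we obtain $q>2$ and the last claim.

Finally, \eqref{e:chi} gives $\Lambda_p(t)=pt+\frac{1+\gamma}{2(1-\gamma)}p(1-p)t^2+O(t^3)$, uniformly in $p$. Substituting this and $q=2+O(\theta)$ into $\Gamma(q)$ gives the expansion. \qed

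\subsection{Proof of Theorem~\ref{t:imp}}\label{p:imp}
Fix a budget $n$, and take the two-state chain with $p=1/(2n)$. Compare the costs $f_0\equiv0$ and $f_1(x)=x$. The first has $\eta_\theta=0$, and the second has $\eta_\theta=\theta^{-1}\ln\lambda_p(\theta)\ge1-r/\theta>2\epsilon$. Under any reset policy, state $1$ goes unseen with probability at least $(1-p)^n\ge1/2$. On that event the observations coincide. So one of the two error probabilities is at least $1/4$. \qed

\subsection{Proof of Theorem~\ref{t:lb}}\label{p:lb}
We begin with two lemmas that are also used later.

\begin{lemma}[Cycles]\label{l:cyc}
Let $\theta<r$. Suppose each state $x$ regenerates to $\mu$ with some probability $g(x)\ge1-\gamma$. Let $\ell$ be the number of states visited before the first regeneration, and let $F(z)=\E_\mu[z^{-\ell}e^{\theta D_\ell}]$. Then $F\le C$ and $c\le-F'\le C$ on $[1,e^\theta]$, and $F(\lambda)=1$ for a unique $\lambda$ in this interval. Moreover,
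\begin{equation}\label{e:growth}
c\lambda^k\le\E_xe^{\theta D_k}\le C\lambda^k\qquad\text{for all }x,k,
\end{equation}
so that $\eta_\theta=\theta^{-1}\ln\lambda$.
\end{lemma}
\begin{proof}
From any state, $\Pr(\ell=1)\ge1-\gamma$ and $\Pr(\ell\ge k)\le\gamma^{k-1}$. Since $\beta<1$, the bounds on $F$ and $F'$ follow. Also $F(1)\ge1\ge F(e^\theta)$, which gives $\lambda$. The same estimates show that $h(x)=\E_x[\lambda^{-\ell}e^{\theta D_\ell}]$ lies in $[c,C]$. Conditioning on the first transition and using $\mu(h)=1$ gives $wPh=\lambda h$. Hence $\E_x[e^{\theta D_k}h(X_{k+1})]=\lambda^kh(x)$.
\end{proof}

\begin{lemma}[Masking]\label{l:mask}
Let $\eta$ be $\eta_\theta$ or $\sigma^2$, and suppose $n=N(\eta,\Dg)<\infty$. Let $M_0,M_1\in\Dg$ be finite, with costs in $\{0,1\}$ and $|\eta(M_0)-\eta(M_1)|>2\epsilon$. Then some algorithm with budget $n$ that sees only the costs distinguishes $M_0$ from $M_1$, with both error probabilities at most $2\delta$.
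\end{lemma}
\begin{proof}
Let $B$ bound the numbers of states, and let $J=\lceil n^2/\delta\rceil$. Extend $M_i$ by an index in $[J]$ that is redrawn uniformly at each step. Map the extended states into $\{0,1\}\times[BJ]$ by a uniformly random injection whose first coordinate is the cost. Let the unused states regenerate at once. The resulting MCP is in $\Dg$ and has the same cost process as $M_i$. The assumed algorithm for this state space therefore identifies $i$ with error at most $\delta$.

Drawing the $n$ indices without replacement changes the experiment by at most $n^2/J\le\delta$ in total variation. After this change, each observed state is uniform among the unseen states of the same cost, whatever the underlying path of $M_i$. An algorithm that sees only the costs can generate these states itself.
\end{proof}

The proof now has four steps. Let $\rho>0$ be small, and put $L=\lceil\ln(1/\rho)/(r-\theta)\rceil$.

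\begin{enumerate}
\item \textbf{Choosing the rare paths}: Let $p_*$ attain the maximum in \eqref{e:q}. The ratio there equals $1$ at $p=1$, so $p_*<1$. Put $p=p_*+1/L$, so that $\min\{p,1-p\}\ge1/L$ for large $L$. Write $\bar\lambda=\lambda_p(\theta)$ and $\bar\lambda_q=\lambda_p(q\theta)$. By \eqref{e:chi}, $\lambda_p(q\theta)$ is nondecreasing in $p$. Also $\lambda_p(\theta)$ is Lipschitz in $p$, because the discriminant is at least $(1-\beta)^2$. Therefore
\begin{equation}\label{e:near}
\bar\lambda^q/\bar\lambda_q\le e^{C/L}\gamma^{q-2}.
\end{equation}

For a binary word $u$ with length $|u|$ and sum $D(u)$, let $W(u)=(\gamma/\bar\lambda)^{|u|}e^{\theta D(u)}$. Each letter multiplies $W$ by a factor in $[\gamma^2,\beta]$. Let $\mathcal W$ be the set of words at which $W$ first falls to $\rho$ or below. Every infinite sequence has exactly one prefix in $\mathcal W$, and
\[
|u|\le L,\qquad\gamma^2\rho\le W(u)\le\rho\qquad(u\in\mathcal W).
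\]
Let $\sB(u)$ be the probability that the two-state chain with parameter $p$ begins with $u$. Define a law $\sS$ on $\mathcal W$ by
\[
\sS(u)=\sB(u)\gamma^{-2|u|}/Z,\qquad Z=\sum_{u\in\mathcal W}\sB(u)\gamma^{-2|u|}.
\]

To bound $Z$, let $h>0$ satisfy $w^qPh=\bar\lambda_qh$ for the two-state chain. Then $\bar\lambda_q^{-k}e^{q\theta D_k}h(X_{k+1})$ is a martingale with mean $\mu(h)\ge(\max h)/L$. Stop it when $X_1\cdots X_k\in\mathcal W$. Together with \eqref{e:near}, this gives
\begin{equation}\label{e:Z}
\frac1L\le\sum_{u\in\mathcal W}\sB(u)\bar\lambda_q^{-|u|}e^{q\theta D(u)}
=\sum_{u\in\mathcal W}\sB(u)W(u)^q\Big(\frac{\bar\lambda^q}{\gamma^q\bar\lambda_q}\Big)^{|u|}\le C\rho^qZ .
\end{equation}

\item \textbf{MCP construction}: Let $\alpha=1/L$. For $y\in[0,1]$, define $M_y$ through \eqref{e:doeblin}, with $\nu=\mu$. With probability $1-\alpha$, a draw from $\mu$ selects a state of the two-state chain according to Bernoulli$(p)$, and $Q$ leaves this state fixed. With probability $\alpha$, it selects $u\sim\sS$ and a bit $j\sim\mathrm{Bernoulli}(y)$, and starts at the first letter of the \emph{script} $uj$. In a script, the cost is the current letter and $Q$ advances by one letter. From the last letter $Q$ draws from $\mu$, and we count this as a regeneration too.

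The cost sequence is a concatenation of independent cycles, each running from one regeneration to the next. Let $\sC_y$ be the law of a cycle. The bit $j$ matters only if the script is completed, so
\[
\sC_y=\sC_0+y\dot\sC,\qquad \dot\sC=\alpha\sum_{u\in\mathcal W}\sS(u)\gamma^{|u|}(\mathbf 1_{u1}-\mathbf 1_{u0}),
\]
where $\mathbf 1_v$ is the unit mass at the word $v$.

\item \textbf{Separating the risks}: Let $F_y$ and $\lambda^{(y)}$ be given by Lemma~\ref{l:cyc}. The two-state cycles contribute $1-\alpha$ to $F_0(\bar\lambda)$, and the scripts contribute at most $C\alpha$. Hence $|\lambda^{(0)}-\bar\lambda|\le C/L$, and
\[
F_1(\lambda^{(0)})-1=\frac{\alpha(e^\theta-1)}{\lambda^{(0)}}\sum_{u\in\mathcal W}\sS(u)W(u)\Big(\frac{\bar\lambda}{\lambda^{(0)}}\Big)^{|u|}\ge\frac{c\rho}L .
\]
Since $|F_1'|\le C$, we get $\eta_\theta(M_1)-\eta_\theta(M_0)\ge c\rho/L$. This exceeds $2\epsilon$ when $\rho=C_1\epsilon\ln(1/\epsilon)$ and $C_1$ is large enough.

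\item \textbf{Bounding the information}: Group the cycles into \emph{packets}, ending the packet after each cycle independently with probability $\alpha$. With concatenation of independent words written as a product, a packet has law
\[
\sR_y=\sum_{l\ge1}\alpha(1-\alpha)^{l-1}\sC_y^{\,l}.
\]
An algorithm that sees $n$ costs can be simulated from $n$ independent packets. It reads one letter at a time, and opens a new packet when the current one ends or when it resets.

For a signed measure $\xi$ on words, let $|\xi|_y^2=\sum_v\xi(v)^2/\sR_y(v)$. A word $v$ can be spelled by at most $|v|$ two-state cycles, which gives $\sR_y(v)\ge\alpha(1-\alpha)^{2|v|}(1-\gamma)\sB(v)$. For $u\in\mathcal W$ and either bit $j$, we have $\sB(uj)\ge(1-\gamma)\sB(u)/L$. So $\sR_y(uj)\ge c\alpha^2\sB(u)$, and by \eqref{e:Z},
\[
|\dot\sC|_y^2\le C\sum_{u\in\mathcal W}\frac{\sS(u)^2\gamma^{2|u|}}{\sB(u)}=\frac CZ\le CL\rho^q .
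\]
The definition of $\sR_y$ also gives
\[
\partial_y\sR_y=\sum_{i,l\ge0}\alpha(1-\alpha)^{i+l}\,\sC_y^i\,\dot\sC\,\sC_y^l,
\qquad
\sR_y\ge(1-\alpha)^{i+l}\,\sC_y^i\,\sR_y\,\sC_y^l\quad\text{for all }i,l\ge0.
\]
Attaching an independent prefix and suffix is a Markov kernel. By Cauchy--Schwarz,
\[
\sum_v\frac{(\sC_y^i\dot\sC\sC_y^l)(v)^2}{(\sC_y^i\sR_y\sC_y^l)(v)}\le|\dot\sC|_y^2 .
\]
The triangle inequality now yields
\[
|\partial_y\sR_y|_y\le\alpha\sum_{i,l\ge0}(1-\alpha)^{(i+l)/2}\,|\dot\sC|_y\le4L\,|\dot\sC|_y .
\]
Consequently $\|\sqrt{\sR_1}-\sqrt{\sR_0}\|_2\le\frac12\int_0^1|\partial_y\sR_y|_y\,dy\le C(L^3\rho^q)^{1/2}$. The Hellinger affinity of $\sR_0$ and $\sR_1$ is thus at least $1-CL^3\rho^q$.
\end{enumerate}

A test based on $n$ independent samples has an error probability of at least one quarter of the $2n$-th power of the affinity \cite[Theorem~2.2]{T09}. Lemma~\ref{l:mask} then gives $8\delta\ge(1-CL^3\rho^q)^{2n}$. So $n\ge cL^{-3}\rho^{-q}\ln(1/\delta)$, and substituting $\rho$ finishes the proof. \qed

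\subsection{Proof of Theorem~\ref{t:varlb}}\label{p:varlb}
The idea is to spread a small correlation evenly over logarithmically many lags. Put
\[
x=24\epsilon/H,\qquad L=\lfloor\tfrac12\log_2(1/x)\rfloor,\qquad a=x/L,\qquad \alpha=2/H.
\]
For small $x$, we have $\bar d:=a2^L\le\sqrt x/L\le1/(6L^2)$.

\begin{enumerate}
\item \textbf{MCP construction}: We first define a \emph{fast chain}. Its state $(k,u,b)$ consists of an age $k\le L+1$, the first sign $u\in\{\pm1\}$ of the current cycle, and the current sign $b$. With probability $1/2$ it regenerates to $(1,u',u')$, with $u'$ uniform. Otherwise it moves to $(\min\{k+1,L+1\},u,b')$, where the sign $b'$ has mean $d_ku$. In $M_0$, all $d_k$ vanish. In $M_1$, $d_k=a2^k$ for $k\le L$, and $d_{L+1}=0$.

The MCP takes a fast step with probability $\alpha$ and otherwise stays put. It starts from the regeneration law, and its cost is $(1+b)/2$. It lies in $\Dg$ because $\alpha/2=1-\gamma$.

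\item \textbf{Separating the risks}: Let $c_j$ be the stationary lag-$j$ covariance of the signs in the fast chain. Both models have $c_0=1$. In $M_0$, $c_j=0$ for $j\ge1$. In $M_1$, every age contributes a nonnegative amount to $c_j$. For $1\le j\le L$, age one contributes $\frac12\cdot2^{-j}d_j=a/2$. Since $\sum_{t\ge0}\Pr(\mathrm{Binomial}(t,\alpha)=j)=1/\alpha$,
\[
\sigma^2(M_1)-\sigma^2(M_0)=\frac14\cdot\frac2\alpha\sum_{j\ge1}c_j\ge\frac{aL}{4\alpha}=3\epsilon .
\]

\item \textbf{Bounding the information}: Show the algorithm the costs and the times of the fast steps. Suppose that the signs $b_1,\dots,b_t$ have appeared since the last reset. Under $M_0$, the next sign is uniform. Under $M_1$, its conditional mean is
\[
m_t=\frac12\sum_{k\le\min\{t,L\}}\pi_t(k)\,d_k\,b_{t-k+1},
\]
where $\pi_t$ is the posterior law of the age.

Given $b_1,\dots,b_{t-k}$, the age at time $t$ equals $k$ with probability $2^{-k}$ if $k<t$, and $2^{1-k}$ if $k=t$. Each of the last $k$ signs has conditional probability in $[(1-\bar d)/2,(1+\bar d)/2]$, with or without conditioning on this event. By Bayes' rule, the posterior differs from the prior by a factor between $e^{-3L\bar d}$ and $e^{3L\bar d}$, which lies in $[1-1/L,1+1/L]$. With $S_t=\sum_{k\le\min\{t,L\}}b_{t-k+1}$, we obtain $|m_t-aS_t/2|\le2a$. This fast step therefore adds
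\[
-\tfrac12\ln(1-m_t^2)\le m_t^2\le a^2S_t^2/2+8a^2
\]
to the Kullback--Leibler divergence of the observations under $M_0$ from those under $M_1$.

Consider a segment between resets that contains $\ell$ fast steps. Put $\tilde b_j=b_j\mathbf 1\{\ell\ge\max(1,j-1)\}$ for $j\ge1$, and $\tilde b_j=0$ for $j\le0$. For $j\ge2$, the indicator is determined before $b_j$ is drawn. So the $\tilde b_j$ are orthogonal under $M_0$, and
\[
\E\sum_{t\le\ell}S_t^2\le\sum_{t\ge1}\E\Big(\sum_{t-L<j\le t}\tilde b_j\Big)^2=L\sum_j\E\tilde b_j^2\le2L\,\E\ell .
\]
The expected total number of fast steps is at most $\alpha n$. Summing over segments bounds the divergence by $9a^2L\alpha n=18x^2n/(LH)$.
\end{enumerate}

Some error probability of any test is at least $\frac14e^{-\mathrm{KL}}$ \cite[Theorem~2.2]{T09}. By Lemma~\ref{l:mask}, $18x^2n/(LH)\ge\ln(1/(8\delta))\ge\frac14\ln(1/\delta)$, which is the claim. \qed

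\subsection{Proof of Theorem~\ref{t:ub}}\label{p:ub}
Fix $M\in\Dg$ and apply Lemma~\ref{l:cyc} with $g\equiv1-\gamma$. In this case
\begin{equation}\label{e:F}
F(z)=\kappa\sum_{k\ge1}(\gamma/z)^k\,\E^Q_\mu e^{\theta D_k}.
\end{equation}
The first lemma shows that, for a given $\lambda$, a two-state chain has the fastest-growing $q$-th moment.

\begin{lemma}[Two-state chains are extremal]\label{l:two}
There is a $p\in[0,1]$ with $\lambda=\lambda_p(\theta)$ such that, for all $x$ and $k\ge1$,
\[
\E_xe^{q\theta D_k}\le Ck\,\lambda_p(q\theta)^k\le Ck\,(\lambda^q\gamma^{2-q})^k .
\]
\end{lemma}
\begin{proof}
The second inequality is \eqref{e:q}. For the first, we use the following identity, valid for $z>\gamma e^t$:
\begin{equation}\label{e:id}
\frac1{1-\gamma}-\frac{1-p}{1-\gamma/z}-\frac p{1-\gamma e^t/z}=\frac{\gamma\,\chi_{p,t}(z)}{(1-\gamma)(z-\gamma)(z-\gamma e^t)}.
\end{equation}
Put $a=\gamma/\lambda$ and $b=\gamma e^\theta/\lambda<1$. For an infinite cost sequence, define $\xi\in[0,1]$ by
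\[
\sum_{j\ge0}(\gamma/\lambda)^je^{\theta D_j}=\frac{1-\xi}{1-a}+\frac\xi{1-b},
\]
and set $p=\E^Q_\mu\xi$. By \eqref{e:F} and $F(\lambda)=1$, the left side has mean $1/(1-\gamma)$. So \eqref{e:id} gives $\chi_{p,\theta}(\lambda)=0$. The roots have product $\beta<1\le\lambda$, and hence $\lambda=\lambda_p(\theta)$.

Let $\zeta=(1+1/k)\lambda_p(q\theta)\ge\lambda$. It suffices to prove $\E_xe^{q\theta D_k}\le Ck\zeta^k$. If $\zeta\ge\lambda e^{(q-1)\theta}$, this follows from \eqref{e:growth} and $D_k\le k$. Otherwise, $a'=\gamma/\zeta$ and $b'=\gamma e^{q\theta}/\zeta$ satisfy
\[
a'\le a\le b\le b'\le k/(k+1).
\]
Define $\psi$ and $\xi'\in[0,1]$ by
\[
\psi=\sum_{j\ge0}(\gamma/\zeta)^je^{q\theta D_j}=\frac{1-\xi'}{1-a'}+\frac{\xi'}{1-b'} .
\]

We claim that $\xi'\le\xi$ for every cost sequence. Let $\xi_+,\xi'_+$ be the values for the sequence with its first cost $f_1$ removed. Put $t=(e^{\theta f_1}-1)/(e^\theta-1)$ and $t'=(e^{q\theta f_1}-1)/(e^{q\theta}-1)$. Convexity of the $q$-th power gives $t'\le t$. Splitting off the first term of each series gives
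\[
\xi=\Psi(t,a,b,\xi_+),\qquad\xi'=\Psi(t',a',b',\xi'_+),\qquad\Psi(t,a,b,v)=(1-t)av+t(1-b+bv).
\]
On $[0,1]^4$, $\Psi$ is nondecreasing in $t$ and $a$, and nonincreasing in $b$. Its slope in $v$ lies in $[0,\max\{a,b\}]$. Therefore $\xi'-\xi\le b'\max\{\xi'_+-\xi_+,0\}$. Iterating proves the claim, as $b'<1$.

The claim and \eqref{e:id} give $\E^Q_\mu\psi\le\frac{1-p}{1-a'}+\frac p{1-b'}\le\frac1{1-\gamma}$, because $\chi_{p,q\theta}(\zeta)\ge0$. Let $h(x)=\E^Q_x\psi-1$. Then $h=(\gamma w^q/\zeta)(1+Qh)$ and $(1-\gamma)\mu(h)\le\gamma$. It follows that $w^qPh\le\zeta h$. Since $a'\le h\le b'/(1-b')$, iterating this inequality gives $\E_xe^{q\theta D_k}\le e^{q\theta}(k+1)\zeta^k$.
\end{proof}

The second lemma is a form of the three-lines theorem.

\begin{lemma}\label{l:lines}
Let $\Phi$ be entire, with $|\Phi|\le B$ on $\re s\ge0$ and $\|\Phi\|\le B\Delta$. Then $|\Phi(1)|\le CB\Delta^{2/q}$.
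\end{lemma}
\begin{proof}
For $v>0$, integrate $v^{s-1}e^{(s-1)^2}\Phi(s)/(s-1)$ around the strip $0\le\re s\le q/2$. The only pole is at $s=1$, which is interior because $q>2$. Using Cauchy--Schwarz on the right edge gives $|\Phi(1)|\le CB(v^{q/2-1}\Delta+v^{-1})$. Take $v=\Delta^{-2/q}$.
\end{proof}

We may assume that $m$ exceeds a constant depending on $(\gamma,\theta)$. In the four steps below, $z\in[\lambda,e^\theta]$.

\begin{enumerate}
\item \textbf{Renewal identity}: Let $Y_k=k\ln(z/\gamma)-\theta D_k$. Then $k(r-\theta)\le Y_k\le2rk$, so $e^{-Y_k}\le\beta^k$. Define
\[
A_x(s)=\sum_{k\ge1}\E^Q_xe^{-sY_k},\qquad G_x(s)=\sum_{k\ge1}\gamma^{1-k}\,\E_xe^{-sY_k}.
\]
A measure in the subscript denotes an average over $x$. By \eqref{e:F}, $\kappa A_\mu(1)=F(z)$. On the line $\re s=q/2$, \eqref{e:growth} bounds the modulus of the $k$-th term of $G_x$ by
\[
\gamma\beta^{k(q/2-1)}z^{-k}\E_xe^{\theta D_k}\le C\beta^{k(q/2-1)}.
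\]
So on this line $|G_x|\le C$, and the terms with $k>T$ sum to at most $C/m$.

Conditioning on the first regeneration gives $G_x=A_x(1+\kappa G_\mu)$. Averaging over $\mu$ gives $(1-\kappa A_\mu)(1+\kappa G_\mu)=1$. Let $\hat\nu$ be the empirical law of $x_1,\dots,x_m$. We conclude that
\begin{equation}\label{e:renew}
(1-\kappa A_\mu)\,G_{\hat\nu}=A_{\hat\nu}\qquad\text{on }\re s=q/2 .
\end{equation}

\item \textbf{Sampling error}: Let $e_k(s)=m^{-1}\sum_i(e^{s\theta D_{i,k}}-\E_{x_i}e^{s\theta D_k})$. This is an average of martingale differences, so Lemma~\ref{l:two} gives $\E\|e_k\|^2\le Ck(\lambda^q\gamma^{2-q})^k/m$. Simultaneously for all $z\ge\lambda$,
\[
\|\hat G_z-G_{\hat\nu}\|\le\frac Cm+\sum_{k\le T}\gamma^{1-k}(\gamma/\lambda)^{kq/2}\|e_k\| .
\]
The exponential factors cancel when we take expectations, so the right side has mean at most $CT^{3/2}/\sqrt m$. By Markov's inequality, it is at most $8CT^{3/2}/\sqrt m$ with probability $7/8$. We work on this event from now on.

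\item \textbf{A near-correct candidate is admissible}: Form $a_*$ and $b_*$ from $A_\mu$ and $A_{\hat\nu}$, respectively, by dropping the terms with $k>T$ and rounding each $Y_k$ down to a multiple of $1/m$. Then $a_*,b_*\in\mathcal E$, and the term $k=1$ gives $b_*(1)\ge\gamma^2$. For $\re s\ge1$, both functions change by at most $CT(1+|s|)/m$. Every element of $\mathcal E$ is bounded by $T$ on $\re s\ge0$. With \eqref{e:renew} and Step 2, this gives
\begin{equation}\label{e:true}
\|(1-\kappa a_*)\hat G_z-b_*\|\le CT^{5/2}/\sqrt m\le\Delta,\qquad|\kappa a_*(1)-F(z)|\le CT/m .
\end{equation}
The smallest grid point $z\ge\lambda$ has $F(z)\ge1-C/m$, so it satisfies \eqref{e:adm}. Hence $\hat z\ge\lambda$.

\item \textbf{Much larger candidates are not admissible}: Take $z=\hat z$, and let $a,b$ satisfy \eqref{e:adm}. Consider
\begin{align*}
\Phi&=(1-\kappa a_*)b-(1-\kappa a)b_*\\
&=(1-\kappa a)\big[(1-\kappa a_*)\hat G_z-b_*\big]-(1-\kappa a_*)\big[(1-\kappa a)\hat G_z-b\big].
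\end{align*}
The first expression shows that $|\Phi|\le CT^2$ on $\re s\ge0$. The second shows that $\|\Phi\|\le CT\Delta$. By Lemma~\ref{l:lines} and $1-\kappa a(1)\le\Delta$,
\[
(1-\kappa a_*(1))\,b(1)\le\Phi(1)+T\Delta\le CT^2\Delta^{2/q}.
\]
Now use $b(1)\ge\gamma^2$, \eqref{e:true} and Lemma~\ref{l:cyc}. They give
\[
c(\hat z-\lambda)\le1-F(\hat z)\le CT^2\Delta^{2/q}\le CT^5m^{-1/q}.
\]
\end{enumerate}

So $m=\lceil C\epsilon^{-q}\ln^{5q}(1/\epsilon)\rceil$ episodes, each of length $T=O(\ln m)$, suffice. \qed

\subsection{Proof of Theorem~\ref{t:mix}}\label{p:mix}
The lower bound follows from Theorem~\ref{t:lb} and Lemma~\ref{l:q} with $\gamma=2^{-1/\tau}$.

For the upper bound, we first recall a Hoeffding inequality of the kind proved in \cite{P15}. For any MCP in $\Ut$, any initial law, any real $t$ and any $k\ge\tau$,
\begin{equation}\label{e:hoef}
\E e^{t(D_k-\E D_k)}\le e^{Ct^2\tau k}.
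\end{equation}
Indeed, $|\E_xD_j-\E_yD_j|\le\sum_{i\ge0}2^{-\lfloor i/\tau\rfloor}=2\tau$. Reveal the path $\tau$ states at a time. The Doob martingale of $D_k$ then has at most $2k/\tau$ increments, each bounded by $3\tau$, and Azuma's argument applies.

Next we bound the truncation error. Let $h_k(x)=\E_xe^{\theta D_k}$. We claim that $\sup h_k\le2\inf h_k$. For $k<\tau$ this holds because $e^{\theta\tau}\le4/3$. If it holds for $k$, then $\sup P^\tau h_k\le\frac32\inf P^\tau h_k$, since $P^\tau$ halves oscillations. It then holds for $k+\tau$, because $P^\tau h_k\le h_{k+\tau}\le\frac43P^\tau h_k$.

Put $\psi_k=h_{k+1}/h_k$, so that $\psi_0=w$. For $j\ge1$,
\begin{equation}\label{e:avg}
\psi_{k+j}(x)=\frac{\E_x[e^{\theta D_j}(h_k\psi_k)(X_{j+1})]}{\E_x[e^{\theta D_j}h_k(X_{j+1})]}.
\end{equation}
Thus the intervals $[\inf\psi_k,\sup\psi_k]$ are nested. For $j=\tau$, the averaging kernel dominates $\frac38P^\tau$, so their length shrinks by a factor of at most $13/16$ every $\tau$ steps. Their common point must be $\lambda=e^{\theta\eta_\theta}$, and
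\[
|\psi_T-\lambda|\le(e^\theta-1)(13/16)^{\lfloor T/\tau\rfloor}.
\]
Choose $T=\tau\lceil C\ln(1/\epsilon)\rceil$ so that the last factor is at most $\epsilon/16$.

Let $W_i=e^{\theta D_{i,T}}/\inf h_T$. Let $U_i=W_i(w_i-\lambda)/(e^\theta-1)$, where $w_i$ is the value of $w$ at the last state of episode $i$. Condition on the history up to $x_i$. Then $W_i$ has mean in $[1,2]$, and $U_i$ has mean at most $\epsilon/8$ in modulus. Also $|U_i|\le W_i$. By \eqref{e:hoef} and Jensen's inequality, $W_i$ has second moment at most $4e^{C\theta^2\tau T}\le4\epsilon^{-C\theta^2\tau^2}$.

Take $m=\lceil C\epsilon^{-2-C\theta^2\tau^2}\rceil$. By Chebyshev's inequality for martingales, with probability $7/8$ we have $\sum_iW_i\ge m/2$ and $|\sum_iU_i|\le m\epsilon/4$. The ratio in \eqref{e:ratio} is then within $(e^\theta-1)\epsilon/2\le\theta\epsilon$ of $\lambda$. Both are at least $1$, so $|\hat\eta-\eta_\theta|\le\epsilon$. \qed

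\subsection{Proof of Proposition~\ref{t:branch}}\label{p:branch}
Define $h_k,\psi_k$ as in Section~\ref{p:mix}. By \eqref{e:growth}, $\sup h_k\le C\inf h_k$. So the kernel in \eqref{e:avg} with $j=1$ dominates $c\mu$, and $\psi_k\to\lambda$ geometrically. It is therefore enough to estimate $\nu(h_T)$ and $\nu(h_{T+1})$ to relative accuracy $c\epsilon$, for some $T=O(\ln(1/\epsilon))$.

Use $T$ generations of $m$ particles, and let $\nu_j$ be the empirical law of generation $j$. The first generation is drawn from $\nu$. Each later particle independently picks a parent with probability proportional to $w$, and takes one step from it. Then $\nu_j(h_{T+1-j})\prod_{i<j}\nu_i(w)$ is a martingale with mean $\nu(h_T)$. Its final value is the observable product $\prod_{i\le T}\nu_i(w)$. Each generation multiplies its second moment by at most $1+C/m$, since $\sup h_k\le C\inf h_k$. So $m=\lceil CT/\epsilon^2\rceil$ suffices by Chebyshev's inequality. Repeat this for $T+1$, and take a median of runs. \qed

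\subsection{Proof of Theorem~\ref{t:varub}}\label{p:varub}
Let $c_k$ be the stationary lag-$k$ covariance of the costs. Then $|c_k|\le2^{-\lfloor|k|/\tau\rfloor}$ and $\sigma^2=\sum_{k\in\mathbb Z}c_k$. Take $T=\tau\lceil C_1\ln(\tau/\epsilon)\rceil$.

Suppose first that blocks $2,3$ and blocks $5,6$ form two independent stationary paths. Then \eqref{e:varest} has mean
\[
\frac{\Var(D_{2T})-\Var(D_T)}T=\sum_k\omega_kc_k,\qquad\omega_k=\frac{(2T-|k|)_+-(T-|k|)_+}T .
\]
Here $0\le\omega_k\le1$, and $\omega_k=1$ for $|k|\le T$. So the bias is at most $4\tau2^{-T/\tau}$. By \eqref{e:hoef}, each centered block sum has fourth moment at most $C(\tau T)^2$. Hence $\E V^2\le C\tau^2$.

From any starting state, blocks $1$ and $4$ bring the true law within $2\cdot2^{-T/\tau}$ of this idealized law in total variation. Also $|V|\le2T$. For large $C_1$, the conditional bias of each episode is therefore at most $CT2^{-T/\tau}\le\epsilon/2$. Its conditional second moment is at most $C\tau^2+8T^22^{-T/\tau}\le C\tau^2$. By Chebyshev's inequality for martingales, $m=\lceil C\tau^2/\epsilon^2\rceil$ episodes of length $6T$ suffice. \qed

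\section{Conclusions}\label{s:con}
We found the sample complexity of the long-run exponential cost under Doeblin's condition up to logarithmic factors, and that of the asymptotic variance up to a constant. Neither admits the rate $\epsilon^{-2}$ uniformly over state spaces, even with resets.

Some questions remain. The logarithmic factors in Theorems~\ref{t:lb} and~\ref{t:ub} differ, and we have not tracked how their constants depend on $(\gamma,\theta)$. Under a mixing-time bound alone, we know the excess of the exponent over $2$ only up to a constant factor, and we have no upper bound for $1/4<\theta\tau\le\ln2$. The hard instances behind Theorems~\ref{t:lb} and~\ref{t:varlb} are not reversible, and reversible chains may allow better rates.

\end{document}
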